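# Reusing Random Seeds in Stochastic Second-Order Methods: A Nearly Tight Dimension-Free Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic cubic regularization reaches an $\epsilon$-stationary point in $O(\epsilon^{-3/2})$ iterations when its oracles draw new randomness at every iteration. We determine how much of this randomness is necessary. A seed is a random function with Lipschitz Hessian. At each fixed point, with probability at least $3/4$, its value, gradient and Hessian are $b$ bits more accurate than the natural tolerances of cubic regularization. For small $\epsilon$ and $8\le b\lesssim\epsilon^{-3/2}$, we show that $\epsilon^{-3/2}/b$ independent seeds are necessary and sufficient, up to logarithmic factors and in the worst case over the dimension.

The lower bound applies to every algorithm, even one that sees each seed function in full. It holds for unbiased seeds with arbitrarily small failure probability, and it uses a very large dimension. Thus noise of size $\epsilon^{100}$ can still force a new seed every polylogarithmic number of iterations. The upper bound is attained by a regularized Newton method that keeps its seeds for $\lfloor b/8\rfloor$ iterations.

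**Keywords:** nonconvex optimization, stochastic oracles, cubic regularization, common random numbers, high probability, lower bounds.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\phi(x),$$
and look for an $\epsilon$-stationary point, that is, a point with $\|\nabla\phi(x)\|\le\epsilon$. Norms are Euclidean or induced operator norms.

**Assumption 1.** $\phi$ has an $L$-Lipschitz gradient and an $L_H$-Lipschitz Hessian, and $\phi(0)-\inf\phi\le\Delta$.

With exact derivatives, cubic regularization takes $O(K)$ iterations, where
$$K=\Delta\sqrt{L_H}\,\epsilon^{-3/2}.$$
Scheinberg and Xie [1, 2] showed that their method SARC keeps the rate $\epsilon^{-3/2}$ with probabilistic oracles. These oracles promise accuracy at any *fixed* point, whereas the analysis needs accuracy at the *iterates*, conditionally on the past. One gets the second property from the first by drawing new randomness in every call.

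In simulation and risk minimization, the randomness is a seed or a batch of data $\xi$. It defines a whole function $f(\cdot,\xi)$, which can be evaluated repeatedly. The method of common random numbers and sample average approximation both rely on this. We ask how many independent seeds an optimizer needs when each is very accurate.

**Seeded oracle (SO($b,\delta$)).** A call draws an independent seed $\xi$ and gives access to $f(\cdot,\xi)$, a function with $L_H$-Lipschitz Hessian. For every fixed $x$, the error
$$E(x,\xi)=\max\left\{\frac{|f(x,\xi)-\phi(x)|}{\epsilon^{3/2}L_H^{-1/2}},\ \frac{\|\nabla f(x,\xi)-\nabla\phi(x)\|}{\epsilon},\ \frac{\|\nabla^2f(x,\xi)-\nabla^2\phi(x)\|}{\sqrt{L_H\epsilon}}\right\}$$
satisfies
$$\mathbb P\big(E(x,\xi)\le2^{-b}\big)\ge1-\delta. \tag{1}$$

The denominators have the orders in $\epsilon$ that SARC requires of its zeroth-, first- and second-order oracles. So $b$ counts the surplus bits of accuracy.

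**Related work.** Accuracy conditional on the past underlies the analysis of probabilistic models [3], step search [4], trust regions [5] and SARC [1, 2]. The survey [6] discusses oracles that return a whole random function.

The lower bounds of [7, 8, 9] count local evaluations. So does the recent bound of Chen et al. [10], which allows old samples to be revisited but charges for each visit. None of these restricts an algorithm that evaluates a few samples without limit.

That access model is the global oracle of Foster et al. [11], and the discussion in [9] raises it for nonconvex problems. For convex samples with gradient variance $\sigma_g^2$, the number of samples needed is $\sigma_g^2/\epsilon^2$ up to logarithms [11]. The nonconvex lower bound proved in this model in [8, Lemma 11] is also $\Omega(\sigma_g^2/\epsilon^2)$. It is vacuous once $\sigma_g\le\epsilon$, which is our regime. Uniform convergence [12] justifies reuse when the sample size grows with the dimension.

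We borrow several ideas.

- Our step is a smoothed and clipped version of the saddle-free Newton step [13]. Bounding how far two trajectories separate is standard in stability analysis [14].
- The fact that an accurate answer must correlate with some sample drives lower bounds in adaptive data analysis [15, 16]. Elder [17] studies a Bayesian version. Our algorithm additionally sees every possible future query.
- Our tests on tensor powers resemble the typical-subspace projections of quantum coding [18].
- Landscapes that lead forward along a path and backward away from it appear in [19].

**Our contributions.** Let $8\le b\le K$, $0<\delta\le1/4$ and $\epsilon\le L^2/L_H$.

1. We give a method that uses $O((K/b)\log K)$ seeds and $O(K)$ iterations in any dimension. It needs to know $L_H$ and $b$.
2. We prove that in sufficiently large dimension every algorithm needs $\Omega\big(K/((b+\log K)\log^2K)\big)$ seeds, however small $\delta$ is.

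For noise polynomially small in $\epsilon$, the use of fresh randomness in SARC is therefore optimal up to logarithms among dimension-free guarantees. All proofs are in the appendices.

## 2. A regularized Newton method with reused seeds

Set $\lambda=\frac12\sqrt{L_H\epsilon}$ and $r=\lambda/L_H$, so that $\lambda r=\epsilon/4$. We measure gradient–Hessian pairs in the norm
$$\|(g,H)\|_*=\max\{\|g\|/(\lambda r),\ \|H\|/\lambda\}.$$
The *error* of a pair at $x$ is its distance from $(\nabla\phi(x),\nabla^2\phi(x))$ in this norm.

> **Algorithm 1: Regularized Newton method with reused seeds**
>
> **Initialization:** Choose $m\ge1$. Set $q=\lfloor b/8\rfloor$ and $x_0=0$.
>
> **Repeat for** $k=0,1,\dots$
>
> 1. **Refresh the seeds:** If $q$ divides $k$, replace the current seeds by $m$ new ones.
> 2. **Select a model:** Evaluate the $m$ pairs $(\nabla f(x_k,\xi_i),\nabla^2f(x_k,\xi_i))$. Let $(g_k,H_k)$ be the one at the center of the smallest ball that contains more than half of the pairs.
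> 3. **Compute a direction:** Set $d_k=-(H_k^2+\lambda^2I)^{-1/2}g_k$.
> 4. **Stop or move:** If $\|d_k\|<r$, return $x_k-H_k(H_k^2+\lambda^2I)^{-1}g_k$. Otherwise set $x_{k+1}=x_k+r\,d_k/\|d_k\|$.

**Remark 1.** The minimizer of a cubic model can jump under an arbitrarily small perturbation of the model. The step above gives the same order of decrease, but has an absolute Lipschitz constant. This is what permits reuse.

## 3. Elements of stochastic analysis

Call iteration $k$ *true* if $(g_k,H_k)$ has error at most $1/8$ at $x_k$.

**Lemma 2 (Progress).** Under Assumption 1, a true iteration either returns an $\epsilon$-stationary point or decreases $\phi$ by at least $\epsilon^{3/2}/(56\sqrt{L_H})$.

For $d=-(H^2+\lambda^2I)^{-1/2}g$, write $s(g,H)=rd/\max\{r,\|d\|\}$. The exact iteration map is $\mathcal T(x)=x+s(\nabla\phi(x),\nabla^2\phi(x))$.

**Lemma 3 (Stability).** Let Assumption 1 hold and $\|x'-x\|\le\eta r$ with $\eta\le1$. If $(g',H')$ has error at most $\zeta$ at $x'$, then
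$$\|x'+s(g',H')-\mathcal T(x)\|\le6(\eta+\zeta)r.$$

The lower bound passes through a sequential guessing problem.

**Definition 4 (Paths and guides).** Fix dimensions $n_1,\dots,n_Q\ge1$. A *path* is $v=(v_1,\dots,v_Q)$ with $v_k\in\mathbb R^{n_k}$. It is *bounded* if every $\|v_k\|\le25$. Its level coordinates are
$$y_k^\circ=8y_{k-1},\qquad y_k=(y_k^\circ,v_k),$$
where $y_0$ is empty.

A *$\sigma$-guide* $u$ is a sequence of smooth maps $u_k(y_k^\circ)\in\mathbb R^{n_k}$ with $\|u_k\|\le2$, whose derivatives of orders $1,2,3$ have norm at most $\sigma$ on bounded paths.

- A guide is *normalized* if $0.99\le\|u_k\|\le1.01$ everywhere.
- A path *follows* $u$ if $\|v_k\|\le7$ and $\langle u_k,v_k\rangle\ge\frac12$ for all $k$.
- Two guides *agree at* $v$ if, at $v$, $\|u_k-u'_k\|\le3\sigma$ and $|\langle u_k-u'_k,v_k\rangle|\le\sigma8^{-Q}$ for all $k$.

The first proposition says that accurate copies of a guide need not let anyone follow it.

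**Proposition 5 (Seeds are used up).** There is an absolute constant $J_0$ with the following property. Let $N\ge1$ and $J\ge J_0$ be integers, $Q=(N+1)J$, $\sigma=2^{-J/14}$ and $\delta'\in(0,1)$. Suppose $\sigma\le Q^{-2}$.

Then there are dimensions $n_1,\dots,n_Q$ and a family of pairs $(u,\mathcal P)$, with $u$ a normalized $\sigma$-guide and $\mathcal P$ a distribution on $\sigma$-guides, such that:

(i) For each pair and each fixed bounded path, a draw from $\mathcal P$ agrees with $u$ at that path with probability at least $1-\delta'$.

(ii) For every randomized map from $N$ guides to a path, there is a pair for which the output, computed from $N$ independent draws from $\mathcal P$, follows $u$ with probability at most $\delta'$.

The second proposition turns a guide into a smooth objective. It must exclude all shortcuts, including saddle points, because the algorithm can search the seed functions exhaustively. Write $\|F\|_x=\max\{|F(x)|,\|\nabla F(x)\|,\|\nabla^2F(x)\|\}$.

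**Proposition 6 (From guides to objectives).** There are absolute constants $C_0\ge1$ and $Q_0$ with the following property. Let $Q\ge Q_0$, $\sigma\le Q^{-2}$, and fix $n_1,\dots,n_Q$.

Then there are a dimension $n$, a map $\mathcal D$ from $\mathbb R^n$ to paths, and a smooth function $F_u:\mathbb R^n\to\mathbb R$ for each $\sigma$-guide $u$, such that:

(i) $F_u(0)=0$ and $F_u\ge-Q$. The second and third derivatives of $F_u$ have norm at most $C_0\log Q$.

(ii) If $u$ is normalized and $\|\nabla F_u(x)\|\le1/(C_0\sqrt{\log Q})$, then $\mathcal D(x)$ follows $u$.

(iii) We always have $\|F_u-F_{u'}\|_x\le C_0Q$. For each $x$ there is a set of at most $Q$ bounded paths, independent of the guides, such that agreement of $u$ and $u'$ at these paths implies $\|F_u-F_{u'}\|_x\le C_0Q^2\sigma^{1/3}$.

## 4. High probability seed complexity

**Theorem 7 (Upper bound).** Let Assumption 1 hold, and run Algorithm 1 with SO($b,\delta$), where $b\ge8$ and $\delta\le1/4$. Put $I=\lfloor56K\rfloor+1$. With probability at least $1-Ie^{-m/8}$, it returns an $\epsilon$-stationary point within $I$ iterations, using at most
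$$m\left\lceil I/\lfloor b/8\rfloor\right\rceil$$
seeds. For $m=1$, the same holds with probability at least $1-I\delta$.

**Theorem 8 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $K\ge3$, $\epsilon\le L^2/L_H$, $b\ge8$ and $0<\delta\le1/4$. Let $N$ be an integer with
$$1\le N\le\frac{cK}{(b+\log K)\log^2K}.$$
Then there is a dimension $n$ in which, for every randomized algorithm that receives $N$ entire seed functions, there are an objective satisfying Assumption 1 and an oracle SO($b,\delta$) for which the output $\hat x$ satisfies
$$\mathbb P\big(\|\nabla\phi(\hat x)\|\le\epsilon\big)\le\delta.$$
Moreover, $\phi=\mathbb Ef(\cdot,\xi)$, every $f(\cdot,\xi)$ satisfies Assumption 1, and $E(x,\xi)\le K$ for all $x$ and $\xi$.

Together the two theorems give the following.

**Corollary 9.** Let $8\le b\le K$, $0<\delta\le1/4$ and $\epsilon\le L^2/L_H$. Let $N^*$ be the least positive number of seeds with which success probability $2/3$ is attainable on all instances in all dimensions. For absolute constants $c,C>0$,
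$$\frac{cK}{(b+\log K)\log^2K}\ \le\ N^*\ \le\ \frac{CK\log K}{b}.$$

**Remark 10.**

1. Fix $\Delta,L,L_H$. If the oracle errors are any fixed power of $\epsilon$ below the tolerances, then $b=O(\log(1/\epsilon))$. Hence $N^*=\epsilon^{-3/2}$ up to logarithms.
2. A single seed function gives a dimension-free guarantee only if $b=\Omega(K/\log^2K)$, whatever solver is applied to it. In other words, its pointwise error must be almost exponentially small in $\epsilon^{-3/2}$.
3. In Theorem 8 we may take $\delta\le\exp(-2^bK)$. Then $\mathbb E\exp(2^bE(x,\xi))\le e+1$. So the lower bound also holds under sub-exponential error conditions such as the zeroth-order condition of [1], and under variance conditions.
4. If only the gradient's Lipschitz constant is prescribed, take $L_H=L^2/\epsilon$. Theorem 8 then holds with $K=\Delta L/\epsilon^2$, the order of the iteration bounds in [4, 5].
5. Our construction gives a dimension that is an iterated exponential in $K$. We do not determine the seed complexity in moderate dimension, or the exact logarithmic factors.

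## Appendix A. Proofs of Lemmas 2 and 3 and Theorem 7

Write $B=(H^2+\lambda^2I)^{1/2}$. Then $g=-Bd$, $B\succeq H$, $B\succeq\lambda I$ and $\|HB^{-1}\|\le1$.

**Proof of Lemma 2.** Suppose $\|d\|\ge r$. The step is $s=td$ with $t=r/\|d\|\le1$, so
$$g^Ts+\tfrac12s^THs\le-\tfrac t2\,d^TBd\le-\tfrac12\lambda r^2.$$
Adding the model errors and the Taylor remainder gives
$$\phi(x+s)-\phi(x)\le\left(-\tfrac12+\tfrac18+\tfrac1{16}+\tfrac16\right)\lambda r^2\le-\frac{\lambda r^2}7=-\frac{\epsilon^{3/2}}{56\sqrt{L_H}}.$$

Suppose $\|d\|<r$. The final step is $s=HB^{-1}d$. It satisfies $\|s\|<r$ and $\|g+Hs\|=\lambda^2\|B^{-1}d\|<\lambda r$. Therefore
$$\|\nabla\phi(x+s)\|\le\left(1+\tfrac18+\tfrac18+\tfrac12\right)\lambda r<\epsilon.\qquad\blacksquare$$

**Proof of Lemma 3.** Let $g,H$ be the exact derivatives at $x$. Taylor's theorem gives
$$\|H'-H\|\le(\zeta+\eta)\lambda,\qquad\|g'-g-H'(x'-x)\|\le(2\zeta+\eta/2)\lambda r.$$
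Hence $\|B'^{-1}(g'-g)\|\le(2\zeta+3\eta/2)r$.

Next, with $w=\sqrt{\lambda^2+t^2}$,
$$B^{-1}=\frac2\pi\int_0^\infty\frac{\operatorname{Im}(H-iwI)^{-1}}{w}\,dt.$$
The difference of the resolvents is $(H'-iwI)^{-1}(H-H')(H-iwI)^{-1}$. Also $\|(H-iwI)^{-1}g\|\le\|d\|$, because $w\ge\lambda$. It follows that
$$\|(B'^{-1}-B^{-1})g\|\le\frac2\pi\int_0^\infty\frac{\|H'-H\|\,\|d\|}{\lambda^2+t^2}\,dt\le(\zeta+\eta)\|d\|.$$

Thus $\|d'-d\|\le(3\zeta+5\eta/2)\max\{r,\|d\|\}$. By the triangle inequality,
$$\|s(g',H')-s(g,H)\|\le\frac{2r\|d'-d\|}{\max\{r,\|d\|\}}\le(6\zeta+5\eta)r.$$
Adding $\|x'-x\|$ finishes the proof. $\blacksquare$

**Proof of Theorem 7.** At a refresh at iteration $k$, consider the exact trajectory $\bar x_j=\mathcal T^j(x_k)$ for $0\le j<q$. It is independent of the new seeds. By (1), each seed has error at most $\rho=4\cdot2^{-b}$ at $\bar x_j$ with conditional probability at least $1-\delta$.

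By Hoeffding's inequality, more than half of the seeds have this accuracy, except with probability $e^{-m/8}$. For $m=1$ the exceptional probability is at most $\delta$. Take a union bound over the first $I$ iterations, and suppose no exception occurs.

Put $\eta_j=\|x_{k+j}-\bar x_j\|/r$. The Hessian of $f-\phi$ is $2L_H$-Lipschitz. So if $\eta_j\le1$, a seed that is accurate at $\bar x_j$ has error at most $2(\rho+\eta_j)$ at $x_{k+j}$. The selection in Step 2 loses at most a factor of three. Hence the model has error $\zeta_j\le6(\rho+\eta_j)$.

Lemma 3 gives $\eta_{j+1}+\rho\le42(\eta_j+\rho)$. Since $\eta_0=0$, induction yields $\eta_j\le1$ and
$$\zeta_j\le24\cdot42^{\,q-1}2^{-b}\le\tfrac18.$$
All iterations are therefore true. By Lemma 2, at most $56K$ of them can move. $\blacksquare$

## Appendix B. Proof of Proposition 5

Below, $C$ and $c$ denote positive absolute constants that may change from line to line. Taking $J_0$ large makes $\sigma$ small and $Q$ large. Set
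$$T=N+1,\qquad\theta=\sigma^6,\qquad M=\lceil\sigma^{-38}\rceil,\qquad\varrho=e^{-1/\sigma}.$$

The construction has $T$ stages. A seed shows the next direction only on paths that are not unusually correlated with its own noise. We show that passing a stage creates such a correlation with at least one seed.

### B.1. The guides

If $J$ does not divide $k$, put $n_k=1$ and $u_k=1$. Level $tJ$ is called *stage* $t$, and we write $v^t=v_{tJ}$.

Let $D_1=1$ and $D_{t+1}=(2+D_t+n_{tJ})^M$. Choose the dimensions $n_{tJ}$ successively, so large that each of the following fails with probability at most $\delta''=\delta'/(8T^2)$:

- An $n_{tJ}\times D_t$ matrix with independent $\mathcal N(0,1/n_{tJ})$ entries has all its singular values in $[0.99,1.01]$. We call a matrix with such singular values *good*.
- A $\mathcal N(0,625/n_{tJ})$ variable has absolute value at most $\varrho$.

Given matrices $W=(W_t)$ of these sizes, define $h_1=1$ and
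$$c_t=\langle W_th_t,v^t\rangle,\qquad p_t=\frac{(1,c_t,h_t,v^t)}{\|(1,c_t,h_t,v^t)\|},\qquad h_{t+1}=p_t^{\otimes M},\qquad u^W_{tJ}=W_th_t. \tag{2}$$
A superscript indicates the matrices used.

If all $\|W_t\|\le2$, then $u^W$ is a $\sigma$-guide. To see this, suppose the first three derivatives of $h_t$ with respect to $y^\circ_{tJ}$ are at most $\sigma/2$ on bounded paths. Then the $j$th derivative of $h_{t+1}$ with respect to $y_{tJ}$ is at most $(CM)^j$, for $j\le3$. Passing to $y^\circ_{(t+1)J}$ divides this by $8^{Jj}=\sigma^{-42j}$, which restores the bound $\sigma/2$.

Let $U_t$ and $\Xi_t$ be independent Gaussian matrices as above. The true guide is $u^U$. It is normalized when all $U_t$ are good.

A seed is built recursively from $P_1=I$ by
$$W_t=(U_t+\sigma\Xi_t)P_t.$$
To define the orthogonal projection $P_{t+1}$, consider the quadratic form
$$O_t(e,c,h,v)=\theta^2\big(\langle W_th,v\rangle-ec\big)+30\|(I-P_t)h\|^2.$$
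Let $P_{t+1}$ project onto the span of those tensor products of $M$ eigenvectors of $O_t$ whose eigenvalues average at most $\theta^3/202$. Note that $P_{t+1}$ depends only on $W_1,\dots,W_t$.

The seed's guide is $u^W$ if all $\|W_t\|\le2$, and the guide built from zero matrices otherwise. Let $\mathcal P$ be its law given $U$. The family in the proposition consists of the pairs with all $U_t$ good.

Suppose $\|W_t\|\le2$, so that the eigenvalues of $O_t$ lie in $[-31,31]$. Expand a unit vector $p$ in an eigenbasis. Then $\|P_{t+1}p^{\otimes M}\|^2$ is the probability that $M$ independent variables in $[-31,31]$, each with mean $O_t(p)$, average at most $\theta^3/202$.

Since $\exp(-M(\theta^3/404)^2/1922)\le\varrho^2$, Hoeffding's inequality gives
$$O_t(p)\le\theta^3/404\ \Longrightarrow\ \|(I-P_{t+1})p^{\otimes M}\|\le\varrho, \tag{3}$$
$$O_t(p)\ge\theta^3/101\ \Longrightarrow\ \|P_{t+1}p^{\otimes M}\|\le\varrho. \tag{4}$$

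### B.2. Proof of part (i)

Fix good matrices $U$ and a bounded path. The vector $P_th_t^W$ is independent of $\Xi_t$. So, except with probability $2T\delta''$, all $\Xi_t$ are good and
$$|\langle\Xi_tP_th^W_t,v^t\rangle|\le\varrho\quad\text{for all }t.$$
In particular, $\|W_t\|\le2$.

We claim that $\|(I-P_t)h^W_t\|\le\varrho$. This is clear for $t=1$. If it holds at $t$, then the first term of $O_t(p_t^W)$ is zero by (2), and the second is at most $30\varrho^2$. Now (3) gives the claim at $t+1$.

Put $e_t=\|h_t^W-h_t^U\|$. We have
$$u^W_{tJ}-u^U_{tJ}=U_t(P_th^W_t-h^U_t)+\sigma\Xi_tP_th^W_t. \tag{5}$$
Hence $|c^W_t-c^U_t|\le C(e_t+\varrho)$, and (2) gives $e_{t+1}\le CM(e_t+\varrho)$. Since $e_1=0$,
$$e_t+\varrho\le(CM)^T\varrho\le8^Q\varrho.$$
As $1/\sigma\ge Q^2$, we have $C8^Q\varrho\le\sigma8^{-Q}$. This and (5) give both conditions for agreement.

### B.3. Proof of part (ii)

Draw $U$ from its Gaussian law. Give the algorithm all the matrices $W_{t,i}$ of the seeds $i=1,\dots,N$, which determine their guides.

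*The posterior.* Each $P_{t,i}$ is determined by earlier observations. So the likelihood factors over $t$, and the matrices $U_t$ are independent given the data.

A row $a$ of $U_t$, with observed rows $w_i$, has posterior density proportional to
$$\exp\Big(-\frac{n_{tJ}}2\Big[\|a\|^2+\sigma^{-2}\sum_i\|w_i-aP_{t,i}\|^2\Big]\Big).$$
The rows are thus independent Gaussians with covariance at most $I/n_{tJ}$. The posterior mean $\bar U_t$ satisfies
$$\bar U_t\Big(\sigma^2I+\sum_iP_{t,i}\Big)=\sum_iW_{t,i}. \tag{6}$$

Let $v$ be the output, and from now on compute $h_t,c_t,p_t$ from $U$ and $v$. Given the data and $v$, the vector $h_t$ depends only on $U_1,\dots,U_{t-1}$. Therefore, except with probability $T^2\delta''$, all $\Xi_{t,i}$ are good and
$$|\langle\bar U_th_t,v^t\rangle-c_t|\le\varrho\le\theta\quad\text{for every }t\text{ with }\|v^t\|\le7. \tag{7}$$

Suppose that these events hold, that all $U_t$ are good, and that $v$ follows $u^U$. We derive a contradiction.

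*Counting seeds.* Put $c_{t,i}=\langle W_{t,i}h_t,v^t\rangle$. At stage $t$, call seed $i$ *alive* if $\|(I-P_{t,i})h_t\|\le\theta$, and *dead* if $\|P_{t,i}h_t\|\le\theta$. No seed is both.

We have $|c_{t,i}-c_t|\le22$ and $\|(1,c_t,h_t,v^t)\|^2\le101$. So $O_{t,i}(p_t)\ge\theta^3/101$ in either of these cases:

- seed $i$ is not alive;
- $c_{t,i}-c_t\ge\theta$.

By (4), such a seed is dead at stage $t+1$. In particular, dead seeds stay dead.

Suppose every seed is alive or dead at stage $t$. By (6),
$$\sigma^2\langle\bar U_th_t,v^t\rangle=\sum_i\big(c_{t,i}-\langle\bar U_tP_{t,i}h_t,v^t\rangle\big),\qquad\|\bar U_t\|\le2N/\sigma^2.$$
Recall that $W_{t,i}=W_{t,i}P_{t,i}$. The summand of a dead seed is therefore within $30N\theta/\sigma^2$ of zero. By (7), the summand of an alive seed is within the same amount of $c_{t,i}-c_t$. Since $c_t\ge\frac12$ and $N^2\le1/\sigma$,
$$\sum_{i\text{ alive}}(c_{t,i}-c_t)\ge\sigma^2(\tfrac12-\theta)-30\sigma^3\ge\sigma^2/4.$$
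So some alive seed has $c_{t,i}-c_t\ge\sigma^2/(4N)\ge\theta$, and it dies.

If instead some seed is neither alive nor dead, that seed dies. Each of the $N+1$ stages thus kills a new seed, which is impossible.

It follows that, with probability at most $T^2\delta''=\delta'/8$, all $U_t$ are good and $v$ follows $u^U$. All $U_t$ are good with probability at least $1/2$, so averaging gives the required pair. $\blacksquare$

## Appendix C. Lemmas and the proof of Proposition 6

The objective has a clock variable and $Q$ registers. Register $k$ stores $y_k$, with its expanded part folded into a unit sphere. Advancing the clock earns a small reward, while errors in the registers become more expensive with time. Large errors therefore push the clock backward. We show that small errors can be repaired by a direction of descent.

### C.1. Folding and combining the constraints

**Lemma 11 (Folding).** There are absolute constants $\rho,C$ with the following property. Every flat torus $(\mathbb R/P\mathbb Z)^D$, with integer $P\ge10$, has a smooth embedding $\Phi$ into a Euclidean unit sphere whose derivatives of orders at most $4$ are bounded by $C$. Each $w$ within distance $\rho$ of the image has a unique nearest point $\Phi(\pi(w))$ in it. The map $\pi$ is smooth, and its derivatives of orders at most $3$ are bounded by $C$.

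**Proof.** Let $\beta(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $\beta(t)=0$ otherwise. Let $\gamma(t)\in\mathbb R^P$ be the normalization of $(\beta(t-j))_{j\in\mathbb Z/P\mathbb Z}$, with differences taken on the circle.

Since $(\log\beta)''<0$, the logarithm of the ratio of two consecutive positive entries has nonzero derivative. Hence $\gamma$ is an injective immersion. By shift symmetry and compactness,
$$0\le\langle\gamma(t),\gamma(t')\rangle\le\exp\big(-c\min\{1,\operatorname{dist}(t,t')^2\}\big).$$
Put $\Phi(y)=\bigotimes_i\gamma(y_i)$. Multiplying these inequalities gives
$$\|\Phi(y)-\Phi(y')\|\ge c\min\{1,\operatorname{dist}(y,y')\}. \tag{8}$$

For a unit vector $h$, the quantity $\|D^j\Phi(y)[h,\dots,h]\|^2$ is the derivative $\partial_t^j\partial_{t'}^j$ at the origin of
$$\exp\sum_i\log\langle\gamma(y_i+th_i),\gamma(y_i+t'h_i)\rangle.$$
The exponent and its first derivatives vanish there. Its derivatives of each order $l\in[2,8]$ are at most $C\sum_i|h_i|^l\le C$. Polarization gives the bounds on $\Phi$.

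If $\|w-\Phi(y_0)\|<\rho$, then (8) confines all minimizers of $\|w-\Phi(y)\|^2$ to a ball of radius $2\rho/c$ about $y_0$. Also, (8) gives $D\Phi^TD\Phi\succeq c^2I$. For small $\rho$, the function is therefore uniformly strongly convex on this ball. Implicit differentiation of $D\Phi(y)^T(w-\Phi(y))=0$ gives the claims about $\pi$. $\blacksquare$

Fix a smooth convex function $\omega$ with $\omega=0$ on $(-\infty,0]$, $\omega'>0$ on $(0,\infty)$, and $\omega'=1$ on $[1,\infty)$. Let $S(a,a')$ be the distance from $(a,a')$ to the convex set
$$\{\omega(a-1)+\omega(a'-1)\le\omega(1)\}.$$
This set is the quadrant $(-\infty,2]^2$ with its corner rounded. We use three elementary properties of $S$:

- It is $1$-Lipschitz, and $\max\{a,a'\}-2\le S\le a_++a'_+$.
- It equals $(a'-2)_+$ when $a\le1$, and symmetrically.
- On $\{0<S<252\}$ it is smooth with bounded derivatives. There its gradient $(\alpha,\beta)$ is nonnegative and has unit length.

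Given a guide, put $G_0=0$ and
$$\Gamma_k(y_k)=\|v_k\|^2-6\langle u_k,v_k\rangle+9,\qquad G_k(y_k)=S\big(8G_{k-1}(y_k^\circ/8),\,\Gamma_k(y_k)\big).$$
Then
$$\Gamma_k\le G_k+2,\qquad G_{k-1}(y_k^\circ/8)\le(G_k+2)/8. \tag{9}$$

**Lemma 12.**

(a) If $G_k<252$, then $\|v_j\|<23$ for all $j\le k$, and $\|y_k\|<3\cdot8^k$.

(b) On $\{0<G_k<252\}$, the function $G_k$ is smooth and its derivatives of orders $1,2,3$ are at most $C$.

(c) If $u$ is normalized, then $\|\nabla G_k\|\ge\frac12$ on that set. Moreover, $G_k\le2$ implies $\|v_j\|\le7$ and $\langle u_j,v_j\rangle\ge\frac12$ for all $j\le k$.

**Proof.** Part (a) follows from (9) and $\|u_j\|\le2$.

For (b), use induction on $k$. At any point of the set, either $G_k$ is locally independent of $G_{k-1}$, or $1/8\le G_{k-1}<252$. In both cases $G_k$ is smooth. Omitting the term with $\alpha$ in the first case, we have
$$\nabla G_k=\big(\alpha\nabla G_{k-1}+\beta\nabla_{y^\circ}\Gamma_k,\ \beta\nabla_v\Gamma_k\big),\qquad\|\nabla_{y^\circ}\Gamma_k\|\le150\sigma\le\frac1{2Q}.$$
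Since $\alpha^2+\beta^2=1$,
$$\|\nabla G_k\|\le\max\{\|\nabla G_{k-1}\|,\|\nabla_v\Gamma_k\|\}+\frac1{2Q}.$$
This bounds the gradients. For $j=2$, and then for $j=3$, the chain rule gives $\|D^jG_k\|\le8^{1-j}\|D^jG_{k-1}\|+C$. This proves (b).

For (c), note that $\beta>0$ implies $\Gamma_k\ge1$. Then
$$\|\nabla_v\Gamma_k\|^2=4\|v_k-3u_k\|^2\ge4(\Gamma_k-0.18)\ge3. \tag{10}$$
The formula for $\nabla G_k$ now gives $\|\nabla G_k\|\ge1-k/(2Q)$ by induction.

Finally, $G_k\le2$ and (9) imply $\Gamma_j\le4$ for all $j\le k$. That is, $\|v_j\|^2+5\le6\langle u_j,v_j\rangle$, which gives the last claim. $\blacksquare$

### C.2. The objective

Apply Lemma 11 to the torus $\mathbb T_k$ of dimension $n_1+\dots+n_{k-1}$ and period $10\cdot8^k$. Call the resulting maps $\Phi_k$ and $\pi_k$. For $k=1$, the image is the point $1\in\mathbb R$.

A register is a pair $\zeta_k=(w_k,v_k)$, where $w_k$ lies in the ambient space of $\Phi_k$ and $v_k\in\mathbb R^{n_k}$. Near the image of $\Phi_k$, define
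$$y(\zeta_k)=(\pi_k(w_k),v_k).$$
Multiplication by $8$ maps this to a well-defined point of $\mathbb T_{k+1}$. When a torus point is an argument of $G_k$, we use its representative in the centered cube.

Fix the following smooth functions, with bounded derivatives.

- The cutoff $\chi(\zeta_k)\in[0,1]$ equals $1$ if $w_k$ is within $\rho/4$ of the image and $\|v_k\|\le12$. It equals $0$ if that distance is at least $\rho/2$ or $\|v_k\|\ge13$.
- The function $\kappa$ is nondecreasing, is the identity on $[0,500]$, and is constant on $[501,\infty)$.
- The function $\psi$ is nondecreasing, equals $0$ on $(-\infty,1]$ and $1$ on $[251,\infty)$, and has $\psi'>0$ on $(1,250]$.
- The function $\nu$ is nondecreasing, equals $\omega$ on $(-\infty,2]$, and is constant on $[3,\infty)$.

Put $\Psi_1=1$, and $\Psi_k=\chi(\zeta_{k-1})\Phi_k(8y(\zeta_{k-1}))$ for $k\ge2$. Define the *links* $V_k$ and the *tests* $Z_k$ by
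$$V_k=\kappa\big(\|w_k-\Psi_k\|^2+\omega(\|v_k\|-10)\big),\qquad Z_k=\chi(\zeta_k)\,\psi\big(G_k(y(\zeta_k))\big).$$
Products with $\chi$ are extended by zero.

By Lemma 12(a), $\psi\circ G_k$ equals $1$ near the boundary of the cube. So $V_k$ and $Z_k$ are smooth, with derivatives of orders at most $3$ bounded by $C$. Both are locally independent of any register whose norm exceeds $600$.

Let $\eta>0$ be a small absolute constant. Choose a smooth function $e$, with bounded derivatives, such that $e(0)=0$ and $e'\ge-\eta$. Require $e'=-\eta$ on $(-\infty,Q+2]$ and $e'=\eta$ on $[Q+3,\infty)$.

For $x=(s,z_1,\dots,z_Q)$, put
$$a_k=\sqrt{1+\omega(s-k)},\qquad\zeta_k=z_k/a_k,$$
and define
$$F_u(x)=e(s)+\sum_{k=1}^Q\Big[\omega(s-k)V_k+\nu(s-k-1)Z_k+\omega\big(\|z_k\|-20a_k\big)\Big]. \tag{11}$$
We call the last term in the bracket the *wall* of register $k$. Only the tests depend on $u$.

Let $\mathcal D(x)$ be the path whose level-$Q$ coordinates are $y(\zeta_Q)$. Where this is undefined, let $\mathcal D(x)=0$.

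### C.3. Proof of parts (i) and (iii)

The bracketed terms in (11) are nonnegative and vanish at the origin. Hence $F_u(0)=0$ and $F_u\ge-\eta(Q+3)\ge-Q$.

Link $k$ and test $k$ contribute only when $t=s-k\ge0$. For $t\ge0$, the $i$th derivative of $a_k$ is $O((1+t)^{1/2-i})$. By the chain rule, differentiating either weighted term $i$ times in $s$ and $j$ times in $z$ gives norm at most
$$C(1+t)^{1-i-j/2},\qquad i+j\le3.$$

Take a unit direction $(\dot s,\dot z)$, and let $i+j\in\{2,3\}$. Each term involves at most two consecutive registers. Summing over $k\le s$ gives three kinds of contributions:

- For $j=0$, at most $C\sum_k(1+s-k)^{-1}\le C\log Q$.
- For $j=1$, at most $C\sum_k(1+s-k)^{-1/2}\|\dot z_k\|\le C\sqrt{\log Q}$.
- For $j\ge2$, at most $C\sum_k\|\dot z_k\|^2\le C$.

A wall vanishes unless $\|z_k\|\ge20$. Its second and third directional derivatives are at most $C\|\dot z_k\|^2$, plus $C(1+s-k)^{-1}$ if $k\le s$. Summing proves (i).

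Each weighted test is bounded by $C$, together with its first two derivatives. This gives the first claim in (iii).

For the second claim, fix $k$ with $\zeta_k$ in the support of $\chi$. Let $v^{(k)}$ be the path with level-$k$ coordinates $y(\zeta_k)$, padded with zeros. If one of its blocks has norm above $24$, test $k$ is locally independent of the guide. Otherwise, include $v^{(k)}$ in the set of paths.

Suppose $u$ and $u'$ agree at $v^{(k)}$. On the unit ball about $y(\zeta_k)$, paths remain bounded, and their level-$j$ coordinates move by at most $8^{j-k}$. Agreement and the derivative bound $\sigma$ therefore give
$$|\Gamma_j^u-\Gamma_j^{u'}|\le C\sigma8^{j-k}\qquad(j\le k)$$
throughout this ball. Since $S$ is $1$-Lipschitz, $|G_k^u-G_k^{u'}|\le CQ\sigma$ there.

Thus $\psi\circ G_k^u-\psi\circ G_k^{u'}$ has size at most $CQ\sigma$ on the ball, and its third derivative is at most $C$. Finite differences with step $(Q\sigma)^{1/3}$ bound its gradient and Hessian at the center by $C(Q\sigma)^{1/3}$. The chain rule and a sum over $k$ complete (iii).

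### C.4. Proof of part (ii)

Suppose $u$ is normalized and $\|\nabla F_u(x)\|\le\tau/\sqrt{\log Q}$. We choose the absolute constant $\tau$ after $\eta$. The notation $o(1)$ means a quantity that tends to zero with $\tau$, uniformly in $Q$, the dimensions, $u$ and $x$.

Every $\|\zeta_k\|$ is at most $600$. Otherwise only the wall would depend on $z_k$ locally, and its gradient would have norm $1$.

Let $\hat F$ be $F_u$ written in the variables $(s,\zeta)$. For any direction $\dot\zeta$,
$$|D_\zeta\hat F[\dot\zeta]|\le\tau\Big(\sum_ka_k^2\|\dot\zeta_k\|^2\Big)^{1/2}. \tag{12}$$
Also, $\sum_k(\partial_sa_k)^2\le C\log Q$, so $|\partial_s\hat F|\le C\tau\le\eta/2$.

At fixed $\zeta$, every bracketed term in (11) is nondecreasing in $s$. Let
$$\Pi=\partial_s\hat F-e'(s)$$
be the sum of their derivatives, which is a sum of nonnegative terms. We conclude that
$$s<Q+3,\qquad\Pi\le2\eta,\qquad\text{and}\qquad\Pi\ge\eta/2\ \text{ if }s<Q+2. \tag{13}$$
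If $s<1$, then $\Pi=0$, contradicting (13). So $\ell=\lfloor s\rfloor-1$ is nonnegative.

**Step 1: the older registers are nearly consistent.** Put $r_k=w_k-\Psi_k$. For $k\le\min\{\ell,Q\}$ we have $\omega'(s-k)=1$. By (13), over these indices,
$$\sum_k\|r_k\|^2\le2\eta,\qquad\|v_k\|\le11.$$
By induction on $k$, we have $\chi=1$ near each of these registers, and their walls vanish locally. Write $y_k=y(\zeta_k)=(y_k^\circ,v_k)$. Then $y_k^\circ$ is within $C\sqrt\eta$ of $8y_{k-1}$ on the torus.

If $\ell\ge2$, the weight of test $\ell-1$ has derivative $1$. So (13) gives
$$G_{\ell-1}(y_{\ell-1})\le2.$$
If $s\ge Q+2$, then $\ell-1=Q$, and Lemma 12(c) shows that $\mathcal D(x)$ follows $u$.

It remains to exclude $s<Q+2$, in which case $\ell\le Q$. We do this by proving $\Pi=o(1)$.

Suppose $k\le\ell-2$ and $G_{k+1}(y_{k+1})\le2$. Then (9) gives $G_k(y_{k+1}^\circ/8)\le\frac12$. Hence $G_k(y_k)\le\frac12+C\sqrt\eta<1$. Here Lemma 12(a) keeps the points away from the boundary of the cube, so closeness on the torus is Euclidean closeness.

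By backward induction, tests $1,\dots,\ell-2$ vanish locally. Lemma 12(c) also gives $\|v_k\|\le7$ for $k<\ell$, so the terms $\omega(\|v_k\|-10)$ vanish locally for these $k$. Finally, if $\ell\ge1$,
$$G_\ell(y_\ell)\le8(2+C\sqrt\eta)+197\le250.$$

**Step 2: the newest register.** Suppose $j=\ell+1\le Q$. Only link $j$ and wall $j$ depend on $\zeta_j$.

Differentiate in the direction $\dot\zeta_j=(r_j,v_j)$. Both terms have nonnegative derivative, because $\langle\zeta_j,\dot\zeta_j\rangle\ge\|\zeta_j\|(\|\zeta_j\|-1)$. By (12), each derivative is $O(\tau)$.

For the wall, this gives $\omega'(a_j(\|\zeta_j\|-20))=O(\tau)$. So the wall contributes $O(\tau)$ to $\Pi$, and $\|\zeta_j\|\le21$.

The argument of $\kappa$ is then below $500$. Convexity gives $\omega(t)\le t\omega'(t)$, so the derivative of the weighted link is at least $\omega(s-j)V_j$. Hence $\omega(s-j)V_j=O(\tau)$.

On $[0,1]\times[0,500]$, the function $\omega'(t)V$ vanishes wherever $\omega(t)V$ does. By compactness, link $j$ contributes $o(1)$ to $\Pi$. The gradient of this weighted link with respect to $\zeta_\ell$ is at most $C\omega(s-j)\|r_j\|=o(1)$.

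If $\ell=0$, this already proves $\Pi=o(1)$. Assume from now on that $\ell\ge1$.

**Step 3: moving the older registers together.** Prescribe velocities $\dot y^\circ_\ell$ and $\dot r_1,\dots,\dot r_\ell$, and set $\dot v_\ell=0$. We construct a direction that realizes them.

Since $\pi_k\circ\Phi_k$ is the identity,
$$T_k:=D\pi_k(w_k)\,D\Phi_k(8y_{k-1})=I+O(\sqrt\eta).$$
For $k=\ell,\dots,2$, define
$$\dot y_{k-1}=(8T_k)^{-1}\big(\dot y^\circ_k-D\pi_k(w_k)\dot r_k\big),\qquad\dot w_k=\dot r_k+8D\Phi_k(8y_{k-1})\dot y_{k-1}.$$
The first formula specifies both $\dot y^\circ_{k-1}$ and $\dot v_{k-1}$. Finally, put $\dot w_1=\dot r_1$. The resulting direction has the prescribed velocities.

We have $\|\dot y_{k-1}\|\le\frac14(\|\dot y_k\|+C\|\dot r_k\|)$, as well as $a_k\le a_{k-1}\le\sqrt2\,a_k$ and $a_\ell\le2$. Summing a geometric series gives
$$\sum_{k\le\ell}a_k^2\|\dot\zeta_k\|^2\le C\Big(\|\dot y^\circ_\ell\|^2+\sum_{k\le\ell}a_k^2\|\dot r_k\|^2\Big). \tag{14}$$

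**Step 4: the last two tests.** Define the nonnegative numbers
$$f_1=\omega(s-\ell-1)\psi'(G_\ell(y_\ell)),\quad f_2=\omega(s-\ell)\psi'(G_{\ell-1}(y_{\ell-1})),\quad f_3=\omega(s-\ell)\omega'(\|v_\ell\|-10).$$
If $f_1>0$, let $(\alpha,\beta)$ be the gradient of $S$ in the formula for $G_\ell(y_\ell)$. Otherwise put $\alpha=\beta=0$.

First move only $v_\ell$, with velocity $3u_\ell-v_\ell$. If $\beta>0$, then (10) shows that $\Gamma_\ell$ decreases at rate at least $1$. If $f_3>0$, then $\|v_\ell\|$ decreases at rate at least $1$. So (12) and Step 2 give
$$\beta f_1+f_3=o(1).$$

Next we bound $f_2$ and $\alpha f_1$. If $G_{\ell-1}(y_{\ell-1})<1/16$, then $f_2=0$. In this case $8G_{\ell-1}(y_\ell^\circ/8)<1$, so also $\alpha=0$.

Otherwise, use Step 3 with all $\dot r_k=0$ and $\dot y^\circ_\ell=-8T_\ell\nabla G_{\ell-1}(y_{\ell-1})$. Then $\dot y_{\ell-1}=-\nabla G_{\ell-1}(y_{\ell-1})$. By Lemma 12, along this direction:

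- $G_{\ell-1}(y_{\ell-1})$ decreases at rate at least $\frac14$;
- $8G_{\ell-1}(y^\circ_\ell/8)$ decreases at rate at least $2-C\sqrt\eta\ge1$;
- $\Gamma_\ell$ changes at rate $O(1)$;
- links $1,\dots,\ell$ have zero derivative.

By (12), (14) and Step 2, $\frac14f_2+\alpha f_1\le C\beta f_1+o(1)=o(1)$.

Since $\alpha+\beta\ge1$ whenever $f_1>0$, all three numbers $f_i$ are $o(1)$. The corresponding contributions to $\Pi$ are
$$\omega'(s-\ell-1)\psi(G_\ell),\qquad\psi(G_{\ell-1}),\qquad\omega(\|v_\ell\|-10).$$
Their scalar arguments range over the fixed compact set $s-\ell\in[1,2]$, $G\in[0,250]$, $\|v_\ell\|\in[0,11]$. On this set, each contribution vanishes wherever the corresponding $f_i$ does. So each is $o(1)$.

**Step 5: the residuals.** Use Step 3 with $\dot y^\circ_\ell=0$ and $\dot r_k=-r_k/\omega(s-k)$. For $k\le\ell$ we have $\omega(s-k)\ge ca_k^2$, so the right side of (14) is $O(1)$.

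The weighted links $1,\dots,\ell$ decrease at total rate $2\sum_{k\le\ell}\|r_k\|^2$. By Steps 1, 2 and 4, the remaining terms change at total rate $o(1)$. So (12) gives $\sum_{k\le\ell}\|r_k\|^2=o(1)$.

This accounts for every term of $\Pi$. Hence $\Pi=o(1)$, which contradicts (13) for small $\tau$. $\blacksquare$

## Appendix D. Proof of Theorem 8

Let
$$J=\lceil C_1(b+\log K)\rceil,\quad Q=(N+1)J,\quad\sigma=2^{-J/14},\quad\Lambda=\log Q,\quad\mu=C_0Q^2\sigma^{1/3}.$$
Choose the absolute constant $C_1$ large, and then the constant $c$ of the theorem small. This ensures $J\ge J_0$, $Q\ge Q_0$, $\sigma\le Q^{-2}$, and
$$4C_0^4\Lambda^2Q\le K,\qquad12C_0^3\Lambda^2\mu\le2^{-b}. \tag{15}$$

Apply Proposition 5 with $\delta'=\min\{\delta,\sigma\}/Q$, and then Proposition 6. For a pair $(u,\mathcal P)$, let the seed be $\xi\sim\mathcal P$, and put $\bar F=\mathbb EF_\xi$. The bounds in Proposition 6 justify differentiating under the expectation.

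At each fixed $x$, we have $\|F_\xi-F_u\|_x\le\mu$ with probability at least $1-\min\{\delta,\sigma\}$. Therefore
$$\|\bar F-F_u\|_x\le\mu+\sigma C_0Q\le2\mu.$$
It follows that $\|F_\xi-\bar F\|_x\le3\mu$ with probability at least $1-\delta$. We also always have $\|F_\xi-\bar F\|_x\le C_0Q$.

Now rescale. Put
$$R=2C_0^2\Lambda^{3/2}\sqrt{\epsilon/L_H},\qquad A=2C_0\sqrt\Lambda\,\epsilon R=4C_0^3\Lambda^2\,\epsilon^{3/2}L_H^{-1/2},$$
and define
$$f(x,\xi)=AF_\xi(x/R),\qquad\phi(x)=A\bar F(x/R).$$

*Assumption 1.* The Hessians of these functions have norm at most $AC_0\Lambda/R^2=\sqrt{L_H\epsilon}\le L$. Their third derivatives have norm at most $\sqrt{L_H\epsilon}/R\le L_H$. By (15), their initial gaps are at most $AQ\le\Delta$.

*The oracle.* We have $E(x,\xi)\le4C_0^3\Lambda^2\|F_\xi-\bar F\|_{x/R}$. So (15) gives both (1) and $E(x,\xi)\le K$.

*Hardness.* If $\|\nabla\phi(\hat x)\|\le\epsilon$, then
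$$\|\nabla F_u(\hat x/R)\|\le\frac1{2C_0\sqrt\Lambda}+2\mu\le\frac1{C_0\sqrt\Lambda}.$$
By Proposition 6(ii), the path $\mathcal D(\hat x/R)$ follows $u$. This path is a randomized function of the $N$ sampled guides. By Proposition 5(ii), there is a pair $(u,\mathcal P)$ for which it follows $u$ with probability at most $\delta'\le\delta$. $\blacksquare$

## References

[1] K. Scheinberg and M. Xie. Stochastic adaptive regularization method with cubics: A high probability complexity bound. *Winter Simulation Conference*, 2023.

[2] K. Scheinberg and M. Xie. First- and second-order stochastic adaptive regularization with cubics: High probability iteration and sample complexity. arXiv:2308.13161.

[3] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Mathematical Programming*, 2018.

[4] B. Jin, K. Scheinberg and M. Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. *SIAM Journal on Optimization*, 2024.

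[5] L. Cao, A. S. Berahas and K. Scheinberg. First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. *Mathematical Programming*, 2024.

[6] A. S. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

[7] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

[10] Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

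[11] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

[12] S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

[13] Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli and Y. Bengio. Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. *NeurIPS*, 2014.

[14] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[15] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

[16] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

[17] S. Elder. Challenges in Bayesian adaptive data analysis. Preprint, 2016.

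[18] B. Schumacher. Quantum coding. *Physical Review A*, 1995.

[19] P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.
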